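\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\eps}{\varepsilon}

\title{On a short proof of boundedness for PIPO/PITO interconnections\\ of positive nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De Oliveira, Wafi, and Sontag proved that a forward-complete feedback loop of positive SISO systems has a bounded control signal if the plant is persistent-input/persistent-output (PIPO), the controller is persistent-input/transient-output (PITO), and the controller output obeys a one-sided affine growth bound. We give a short direct proof. Read backward in time, the growth bound reduces the plant to a memoryless implication: whenever the control signal is above a suitable level, the plant output is \emph{already} large. One application of PITO at that level finishes the argument. The proof does not need the original requirement that the PITO transient time be monotone in the initial output. For the antithetic controller and for a multiplicative integral controller, each in a forward-complete loop with a positive PIPO plant, the same implication bounds the control signal with no need to verify PITO.
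\end{abstract}

\section{Introduction}
\label{sec:introduction}

An integral controller rejects constant disturbances by accumulating the regulation error. If the plant responds slowly, this accumulation can carry the control signal far from its operating value, and it is not evident that successive overshoots stay bounded. The issue arises in biomolecular control, where all signals are nonnegative and integral action is commonly realized by the antithetic integral controller (AIC) of Briat, Gupta, and Khammash~\cite{AFC2016}.

For the AIC in feedback with a stable positive linear plant of positive DC gain, Wafi, de Oliveira, and Sontag~\cite{WOS} proved that all trajectories are bounded. Jongeneel~\cite{Jongeneel} later obtained global asymptotic stability for first-order linear plants by means of a Lyapunov function. In~\cite{OWS}, de Oliveira, Wafi, and Sontag turned the time-domain argument of~\cite{WOS} into a general input--output theorem. They call a plant \emph{persistent-input/persistent-output} (PIPO) if a sustained large input eventually makes its output large, and a controller \emph{persistent-input/transient-output} (PITO) if a sustained large input eventually makes its output small. Their Theorem~1 states that a forward-complete loop of two such positive systems has a bounded control signal $w$, provided that $\dot w$ is bounded above by an affine function of $w$.

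The proof in~\cite{OWS}, which is the only earlier one we know, follows a hypothetical large excursion of $w$ around the loop. It shows that the excursion must be long, waits for the plant to respond, estimates how much $w$ has grown during the wait, and starts the controller's transient from that estimate. A contradiction appears once both transients have elapsed. Because the second transient starts from an output that is only estimated, its duration has to be assumed monotone in that output.

Our main contribution is a proof in which this handover from plant to controller does not occur. A signal that cannot grow quickly, and is large now, must have been large throughout the recent past. Hence there is a level $B$ such that, at every instant,
\[
    w(t)\ge B\quad\Longrightarrow\quad\text{the plant output at the same time $t$ is above the controller's threshold}
\]
(Lemma~\ref{lem:static}). Every excursion above $B$ therefore meets the hypothesis of PITO from its first instant, with initial output exactly $B$, and the theorem follows at once (Theorem~\ref{thm:main}). We obtain the full statement of~\cite[Theorem~1]{OWS}, without the monotonicity requirement. Under the same hypotheses, an ultimate bound independent of the initial state follows as well (Corollary~\ref{cor:ultimate}).

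The ingredients have clear precedents. Cutting an excursion at the last crossing of a level is a standard device, used in both~\cite{WOS} and~\cite{OWS}. Applying a growth bound across one delay interval is the classical way to bound positive solutions of the delayed logistic equation $\dot w(t)=aw(t)(1-w(t-\tau))$ with $a>0$. There, $\dot w\le aw$ gives $w(t-\tau)\ge e^{-a\tau}w(t)$ for $t\ge\tau$, so $w$ cannot increase while it exceeds $e^{a\tau}$. See Wright~\cite{Wright}, and Cao and Gard~\cite{CaoGard} for ultimate bounds in more general delay equations. What we add is the observation that a PIPO plant can take the place of the delay, and that this separates the plant from the controller in the proof.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the definitions and the complete proof. Section~\ref{sec:examples} applies Lemma~\ref{lem:static} to the two controllers studied in~\cite{OWS}. Section~\ref{sec:conclusion} concludes.

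\section{Preliminary Definitions}
\label{sec:prelim}

Let $\Rp:=[0,\infty)$. Inputs are measurable, locally essentially bounded functions from $\Rp$ to $\Rp$. A system is \emph{positive} if its state and output stay nonnegative for every input and every nonnegative initial state, and \emph{forward complete} if all these solutions exist on $[0,\infty)$. It is \emph{bounded-input bounded-state} (BIBS) stable if, for each initial state and each $M>0$, the solutions driven by inputs bounded by $M$ admit a common bound.

\subsection{Problem Setup}

As in~\cite{OWS}, a plant $P$ and a controller $C$ are connected in feedback:
\begin{equation}
\label{eq:loop}
P:\ \begin{cases}\dot x=f(x,u),\\ y=h(x),\end{cases}
\qquad
C:\ \begin{cases}\dot z=g(z,v),\\ w=k(z),\end{cases}
\qquad
u=w,\quad v=y.
\end{equation}
Here $x\in\Rp^n$ and $z\in\Rp^m$, the signals $u,y,v,w$ take values in $\Rp$, and $f,g,h,k$ are locally Lipschitz. We work under the standing hypotheses of~\cite{OWS}.

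\begin{assumption}
\label{ass:complete}
The systems $P$ and $C$ are positive and forward complete, and the loop~\eqref{eq:loop} is forward complete.
\end{assumption}

\begin{assumption}
\label{ass:growth}
There are $\overline k,\omega\ge0$ such that $\dot w\le\overline kw+\omega$ almost everywhere along each solution of~\eqref{eq:loop}.
\end{assumption}

Put $c:=\max\{\overline k,\omega\}$. The signal $w$ is locally Lipschitz and $\dot w\le c(1+w)$, so $(1+w(t))e^{-ct}$ is nonincreasing. In particular,
\begin{equation}
\label{eq:growth}
    w(t)<\big(1+w(s)\big)e^{c(t-s)}\qquad\text{for }0\le s\le t.
\end{equation}

\section{On the boundedness of the control signal}
\label{sec:main}

We first recall the two properties introduced in~\cite{OWS}. Each describes the open-loop response of one subsystem to an input that stays above a threshold.

\begin{definition}[PIPO]
\label{def:PIPO}
The plant is PIPO if there are $U,T_P:\Rp\to\Rp$ such that, for all $\kappa\ge0$ and all initial states,
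\[
    u(t)\ge U(\kappa)\quad\forall t\ge0
    \quad\implies\quad
    y(t)\ge\kappa\quad\forall t\ge T_P(\kappa).
\]
\end{definition}

\begin{definition}[PITO]
\label{def:PITO}
The controller is PITO if there are $V:\Rp\to\Rp$ and $T_C:\Rp^2\to\Rp$ such that, for all $\eps>0$ and all initial states,
\[
    v(t)\ge V(\eps)\quad\forall t\ge0
    \quad\implies\quad
    w(t)\le\eps\quad\forall t\ge T_C(\eps,w(0)).
\]
\end{definition}

In~\cite{OWS}, $T_C$ must also be nondecreasing in its second argument. We omit this condition, so every controller that is PITO there is PITO here.

Both properties apply on any finite interval $[s,t]$ on which the input is at or above its threshold. Indeed, restart the subsystem from its state at time $s$, and continue its input after time $t$ by the threshold value. The solution on $[s,t]$ is unchanged, and the definition applies to it.

The following lemma is the only place where the plant enters the proof of the theorem.

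\begin{lemma}[A large control signal implies a large measurement]
\label{lem:static}
Let Assumptions~\ref{ass:complete} and~\ref{ass:growth} hold, and let $P$ be PIPO. Given a solution of~\eqref{eq:loop} and $\kappa\ge0$, take any $A\ge\max\{U(\kappa),w(0)\}$ and set
\begin{equation}
\label{eq:B}
    B:=(1+A)e^{cT_P(\kappa)}.
\end{equation}
Then, for every $t\ge0$,
\[
    w(t)\ge B\quad\implies\quad y(t)\ge\kappa .
\]
\end{lemma}

\begin{proof}
Let $w(t)\ge B$ and $I:=[t-T_P(\kappa),t]$. At every $s\ge0$ in $I$ we have $w(s)>A$, since otherwise \eqref{eq:growth} would give $w(t)<B$. As $w(0)\le A$, the interval $I$ does not contain $0$, so it lies in $(0,\infty)$. Thus $u=w\ge U(\kappa)$ on all of $I$, and PIPO gives $y(t)\ge\kappa$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:complete} and~\ref{ass:growth} hold, let $P$ be PIPO, and let $C$ be PITO. Then the control signal is bounded along every solution of~\eqref{eq:loop}. Specifically, with $B$ as in Lemma~\ref{lem:static} for $\kappa=V(1)$,
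\[
    u(t)=w(t)\le(1+B)e^{cT_C(1,B)}\qquad\forall t\ge0 .
\]
\end{theorem}

\begin{proof}
Only times $t$ with $w(t)>B$ need attention. Since $w(0)<B$, there is a last $s<t$ with $w(s)=B$, and $w\ge B$ on $[s,t]$. By Lemma~\ref{lem:static}, $v=y\ge V(1)$ on $[s,t]$. Since $w(t)>B\ge1$, PITO forces $t-s<T_C(1,B)$. Now \eqref{eq:growth} gives the bound.
\end{proof}

\begin{remark}[Comparison with the original proof]
The level $B$ is essentially the intermediate estimate called $\delta$ in~\cite{OWS}, but it has a different role. There, the excursion is cut at the lower level $A$, where the plant need not have responded yet. One must then introduce a second starting time for the controller, bound $w$ at that time by $\delta$, compare transient times by monotonicity, and fit both transients into the excursion. These steps remain however tersely that proof is written. Cutting at $B$ removes them, because the plant has responded before the excursion begins. The first hitting time, the auxiliary margin, and the inversion of the growth estimate used in~\cite{OWS} are also unnecessary.
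\end{remark}

Restarting the solution removes the dependence of the bound on the initial state, after a transient.

\begin{corollary}
\label{cor:ultimate}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $R$, independent of the initial state, such that every solution satisfies $w(t)\le R$ for all sufficiently large $t$. If $P$ is also BIBS stable, then $x$ is bounded along every solution.
\end{corollary}

\begin{proof}
Let $\kappa:=V(1)$ and $A:=\max\{U(\kappa),1\}$. If $w>A$ held at all times, PIPO would give $v\ge V(1)$ from time $T_P(\kappa)$ on, and PITO would then give $w\le1$ eventually, which is impossible. So $w(t_0)\le A$ for some $t_0$. Apply Theorem~\ref{thm:main} from time $t_0$ with this $A$, which does not depend on the solution. The last claim follows because $u$ is bounded.
\end{proof}

\section{Explicit bounds for two integral controllers}
\label{sec:examples}

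In~\cite{OWS}, each of the following controllers is handled by first computing a PITO transient time. Lemma~\ref{lem:static} does not involve PITO, and it lets us skip that computation. In both proofs, given $t$ with $w(t)>B$, we let $s<t$ be the last time with $w(s)=B$. Then $w\ge B$ and $v\ge\kappa$ on $[s,t]$ by the lemma.

\subsection{The Antithetic Integral Controller}

For constants $\alpha_i>0$, the AIC is
\begin{equation}
\label{eq:aic}
    \dot z_1=\alpha_1-\alpha_2z_1z_2,\qquad
    \dot z_2=\alpha_3v-\alpha_4z_1z_2,\qquad
    w=z_1 .
\end{equation}
Since $\dot w\le\alpha_1$, Assumption~\ref{ass:growth} holds with $c=\alpha_1$. The next statement is an explicit form of the bound on the control signal in~\cite[Corollary~2]{OWS}. Like that result, it rests on the familiar cancellation of the annihilation terms~\cite{AFC2016}.

\begin{corollary}
Let $C$ be~\eqref{eq:aic}, let $P$ be PIPO, and let Assumption~\ref{ass:complete} hold. With $B$ as in Lemma~\ref{lem:static} for $\kappa=\alpha_1\alpha_4/(\alpha_2\alpha_3)$,
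\[
    w(t)\le B+\frac{\alpha_1}{\alpha_4B}\qquad\forall t\ge0 .
\]
\end{corollary}

\begin{proof}
Suppose $w(t)>B$. On $[s,t]$, the quantity $\alpha_2z_2-\alpha_4z_1$ has derivative $\alpha_2\alpha_3v-\alpha_1\alpha_4\ge0$, and its value at $s$ is at least $-\alpha_4B$. Hence $\alpha_2z_2\ge\alpha_4(z_1-B)\ge0$ on this interval, and therefore
\[
    \dot z_1\le\alpha_1-\alpha_4B\,(z_1-B)\qquad\text{on }[s,t].
\]
Since $z_1(s)=B$, integrating this linear inequality gives $z_1(t)-B\le\alpha_1/(\alpha_4B)$.
\end{proof}

\subsection{A Multiplicative Integral Controller}

For constants $\alpha,y_0>0$, the controller extracted in~\cite{OWS} from the ``nonlinear II'' motif of~\cite{Shoval} is
\begin{equation}
\label{eq:mult}
    \dot z=\alpha z(y_0-v),\qquad w=z .
\end{equation}
Here $\dot w\le\alpha y_0w$, so Assumption~\ref{ass:growth} holds with $c=\alpha y_0$.

\begin{corollary}
Let $C$ be~\eqref{eq:mult}, let $P$ be PIPO, and let Assumption~\ref{ass:complete} hold. With $B$ as in Lemma~\ref{lem:static} for $\kappa=y_0$, we have $w(t)\le B$ for all $t\ge0$.
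\end{corollary}

\begin{proof}
If $w(t)>B$, then $v\ge y_0$ and hence $\dot w\le0$ on $[s,t]$. This is incompatible with $w(s)=B$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The boundedness theorem of~\cite{OWS} splits into two separate observations. The growth bound and PIPO ensure that the measurement is large whenever the control signal is at least $B$. The growth bound and PITO limit how far the controller output can rise from $B$ while the measurement is large. For the two controllers of Section~\ref{sec:examples}, the second observation can be read directly from the equations. As in~\cite{OWS}, the general conclusion concerns the control signal and, for BIBS plants, the plant state. We make no claim about controller states that are hidden from the output, such as the second antithetic species.

\end{document}
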